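# Does a dictionary of bandwidths help to select the best? Sharp rates for inverse mean square error aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-parametric knowledge gradient of Barut and Powell avoids choosing a bandwidth by averaging a dictionary of kernel estimators, each weighted by the inverse of its estimated mean square error. We ask whether this average helps to select the best point of a fine grid in $d$ dimensions. With the published weights and doubling bandwidths, it hurts. After one measurement per point, its expected opportunity cost asymptotically exceeds that of the largest raw observation by an explicit factor, about 1.068 for $d=1$ and 1.125 for $d=2$. The published weights are the first step toward the solution of a fixed-point equation. When that equation is solved by continuation, the cost decays polynomially, and we find its exact worst-case exponent in terms of the spacing of the bandwidths. For geometric spacing and $\alpha$-Hölder functions it is $\alpha/(2\alpha+2d)$, the minimax exponent of twice the dimension. Other spacings come arbitrarily close to the minimax exponent. A further modification attains the minimax rate and satisfies an oracle inequality under every measurement policy.

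**Keywords** Ranking and selection · Knowledge gradient · Non-parametric estimation · Aggregation

## 1 Introduction

We study how to choose the best of $M$ grid points from noisy measurements of a function of unknown smoothness. Nearby points have similar values, so smoothing ought to help, but the right bandwidth is unknown. Barut and Powell [1] keep a whole dictionary of bandwidths. They average the resulting kernel estimators with weights inversely proportional to variance plus squared bias, and they estimate each bias by the distance to the sample mean. Their policy, KGNP, combines this aggregate with the knowledge gradient [7].

The convergence analysis in [1] fixes $M$ and lets the budget grow. In that limit the sample means alone are enough, so the analysis does not show what the kernels contribute. Kernels are meant for problems with many alternatives and few measurements of each. We ask what the aggregate achieves there, and whether it does the work of a well-chosen bandwidth.

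Weights of this form were used for hierarchies of partitions in [8] and [11], and [11] places a floor under the estimated bias. Combining a sample mean with a single fixed guess in this way gives the shrinkage estimator of Thompson [15]. Oberst et al. [13] bound the risk of a plug-in combination of one unbiased and one possibly biased estimator. To our knowledge, no rate is known for these weights when the dictionary grows with the problem.

Other ways of using several bandwidths are well understood. Global combinations of kernel density estimators are studied in [5,14]. Lepski's method [10] and stagewise aggregation [2] adapt at each point by testing estimators against one another in order of bandwidth. Delattre and Gaïffas [6] extend Lepski's method to martingale noise, which covers sequential sampling, and Minsker [12] gives an adaptive sampling method for locating a maximum. At the other extreme, [4] locates a maximum from the largest raw observations. Inverse mean square error weights make no tests and ignore the order of the bandwidths, so these results do not apply to them.

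Our contributions are the following. (1) We find the exact asymptotic opportunity cost of the published aggregate under equal allocation. For the geometric dictionaries that we treat, it is worse than no smoothing when there are fewer than about $2\ln M$ bandwidths. This includes the doubling dictionary of [1] in every dimension. We also give a setting in which KGNP itself incurs this loss. (2) We solve the implicit equation that the published weights approximate, and determine the exact worst-case exponent of the resulting estimator. It is governed by a majority vote among bandwidths, and for geometric dictionaries it doubles the dimension. (3) We show how to change the dictionary so that these weights reach the minimax rate. The rate in (3) is the one known for Lepski's method; what is new there is that inverse mean square error weights attain it.

Section 2 gives the model, Sect. 3 the estimators and Sect. 4 the link with KGNP. The two main theorems are in Sect. 5. Section 6 treats arbitrary measurement policies and Sect. 7 concludes. The propositions and lemmas are proved in Sect. 8.

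## 2 Model

Let $\mathcal X=\{1/m,2/m,\dots,1\}^d$ and $M=m^d$. The unknown function is $\mu:[0,1]^d\to\mathbb R$. At time $n=0,\dots,N-1$ a policy uses the past to choose $x^n\in\mathcal X$ and observes
$$y^{n+1}=\mu_{x^n}+\varepsilon^{n+1},$$
where the errors are independent $\mathcal N(0,\lambda)$ and $\lambda$ is known. A *sweep* measures every alternative once, and we then write $y_x$ for the observation at $x$. Any fixed number of sweeps is covered by changing $\lambda$.

Given estimates $\theta=(\theta_x)$, we select $x^N\in\arg\max_x\theta_x$ and pay the opportunity cost
$$OC(\theta)=\max_{x\in\mathcal X}\mu_x-\mu_{x^N}\le 2\max_{x\in\mathcal X}|\theta_x-\mu_x|.$$

For $0<\alpha\le1$, let $\mathcal H(\alpha,L)$ be the class of functions with $|\mu_x-\mu_{x'}|\le L|x-x'|^\alpha$, and put $r_0=\alpha/(2\alpha+d)$. The minimax expected opportunity cost over this class after a sweep has order $(\ln M/M)^{r_0}$; see Corollary 3.

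All limits are as $m\to\infty$. Positive constants $c,C$ may change from line to line. They depend on the fixed parameters of the problem, but never on $M$ or $x$.

## 3 Estimation of $\mu_x$

Let $K:[0,\infty)\to[0,1]$ be nonincreasing, with $K(0)=1$, $K(1/2)>0$ and $K=0$ on $(1,\infty)$. The Epanechnikov kernel $(1-u^2)_+$ is an example. A *dictionary* is a list $2/m\le h_1\le\dots\le h_k\le\bar h$, where $\bar h\geq1$ is a constant. Put $K_i(x,x')=K(|x-x'|/h_i)$. Index 0 stands for the sample mean, so $h_0=0$ and $K_0(x,x')=1_{\{x=x'\}}$.

A dictionary is *geometric* if it consists of all numbers $Hq^{i-1}/m\le\bar h$, for fixed $H\ge2$ and $q>1$. Then
$$k=\kappa\ln M+O(1),\qquad \kappa=\frac1{d\ln q}.$$
The one-dimensional experiments of [1] use $H=q=2$.

We use the Nadaraya–Watson estimators analyzed in [1], with the zero prior precision of its experiments:
$$n_{x,i}=\sum_{n<N}K_i(x,x^n),\qquad \mu^i_x=\frac{\sum_{n<N}K_i(x,x^n)y^{n+1}}{n_{x,i}},\qquad \sigma_{x,i}^2=\frac{\lambda\sum_{n<N}K_i(x,x^n)^2}{n_{x,i}^2}.$$
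After a sweep, counting grid points in balls gives, uniformly in $x$ and $i\ge1$,
$$n_{x,i}\asymp(mh_i)^d,\qquad \sigma_{x,i}^2\asymp(mh_i)^{-d}.\tag{1}$$
The bias is at most $Lh_i^\alpha$ on $\mathcal H(\alpha,L)$. We drop the subscript $x$ when it is fixed.

### 3.1 Plug-in and self-consistent weights

For a trial value $\theta$ and a floor $\delta\ge0$, define
$$T_\delta(\theta)=\frac{\sum_i\pi_iw_i\mu^i}{\sum_i\pi_iw_i},\qquad w_i=\frac1{\sigma_i^2+\max\{|\mu^i-\theta|,\delta\}^2}.\tag{2}$$
Until Sect. 6 the sums run over $0\le i\le k$ and all multiplicities $\pi_i$ equal 1.

In [1, Eq. (1)], the bias of $\mu^i_x$ is its distance from the conditional mean of $\mu_x$, and that conditional mean is identified with the aggregate. Read literally, this is the equation $\theta=T_0(\theta)$. The algorithm of [1] substitutes the sample mean on the right, which gives the *plug-in estimate*
$$\hat\mu_x=T_0(\mu_x^0).$$

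The equation can have several solutions. We select one by lowering the floor gradually:
$$\theta_{t+1}=T_{\delta_t}(\theta_t),\qquad\delta_t=(1-\eta)^t\delta_0.\tag{3}$$
This is iteratively reweighted least squares [9] with the floor of [11], used in the manner of graduated non-convexity [3].

**Proposition 1** *If all $\sigma_i$ are positive and finite and $0<\eta<1$, then (3) converges to a solution of $\theta=T_0(\theta)$.*

The *self-consistent estimate* $\tilde\mu_x$ is the limit obtained with $\theta_0=\mu^0_x$, $\delta_0=\ln M$ and $\eta=1/\ln M$.

### 3.2 Counting votes

We control (3) by comparing the estimators that pull toward a reference value $a$ with those that pull away from it. Fix $\epsilon\in(0,1/3)$ and put $D_i=|\mu^i-a|$. For a radius $s>0$, define the support, the opposition and the total vote by
$$G(s)=\sum_{i:\,D_i+\sigma_i\le\epsilon s}\pi_i,\qquad P_\delta(s)=\sum_{i:\,D_i>s}\frac{\pi_i\,s}{\max\{\sigma_i,\delta,D_i-s\}},\qquad V(s)=\sum_i\pi_i\min\Big\{1,\frac s{\sigma_i}\Big\}.$$
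Note that $P_s(s)\le V(s)-G(s)$. Lemma 2 shows that the iterates approach $a$ while the support exceeds the opposition. Lemma 3 supplies an interval that they cannot leave afterwards.

## 4 Measurement decision

We recall KGNP with prior mean and prior precision zero, as in [1, Sect. 8]. An unmeasured alternative has $\mu_x^0=0$. An estimator with $n_{x,i}=0$ has infinite variance and weight zero. Put
$$\nu_{x,i}=(\mu^i_x-\mu^0_x)^2,\qquad\hat\sigma_x^{-2}=\sum_i(\sigma_{x,i}^2+\nu_{x,i})^{-1}.$$

To score $x$, the policy adds a fictitious observation $\hat\mu_x+(\hat\sigma_x^2+\lambda)^{1/2}Z$ at $x$, with $Z$ standard normal. It updates the kernel estimates and their variances, keeping every $\nu$ fixed. The aggregate at $x'$ then has the form $a_{x'}+b_{x'}Z$. The policy measures an alternative that maximizes
$$v_x=\mathbb E\max_{x'}(a_{x'}+b_{x'}Z)-\max_{x'}a_{x'}.$$
In [1] the score is also written with $\max_{x'}\hat\mu_{x'}$ as the last term. The next result holds for both forms.

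**Proposition 2** *Let the dictionary be geometric with $h_k\ge2\sqrt d$, and let $\mu\in\mathcal H(\alpha,L)$. There is a constant $C_0$ such that, if $\min\mu\ge C_0\ln M$, the first $M$ measurements of KGNP form a sweep with probability at least $1-M^{-3}$.*

The condition on $h_k$ makes one kernel positive everywhere, as the convergence theorem of [1] requires. So equal allocation is what KGNP itself does when the level of the objective is far from the prior mean.

## 5 Convergence results

Throughout this section the data come from a sweep.

### 5.1 The plug-in estimate

**Assumption 1** The function $\mu\in\mathcal H(\alpha,L)$ is fixed. With $\mu^*=\max_{[0,1]^d}\mu$, there are $c_0,\gamma>0$ such that $\operatorname{vol}\{x:\mu^*-\mu_x\le t\}\sim c_0t^\gamma$ as $t\downarrow0$.

A smooth function with a unique, nondegenerate, interior maximum satisfies this with $\gamma=d/2$.

**Theorem 1** *Let Assumption 1 hold and let the dictionary be geometric. Suppose that $q\ge2$, or that $q>1$ and $H$ is sufficiently large in terms of $q$, $d$ and $K$. Then*
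$$\mathbb E\,OC(y)\sim\gamma\sqrt{\frac{\lambda}{2\ln M}},\qquad \frac{\mathbb E\,OC(\hat\mu)}{\mathbb E\,OC(y)}\longrightarrow\rho:=1+\frac{\kappa(2-\kappa)}{(2+\kappa)^2}.$$
*In particular, $\rho>1$ in every dimension whenever $q\ge2$.*

The ratio does not depend on the function, the kernel or the noise level. It exceeds 1 exactly when $\kappa<2$, and its largest value is $9/8$, at $\kappa=2/3$.

To see the cause, take $\lambda=1$ and imagine that all $k$ kernel estimates are exact. A raw error $z$ then becomes
$$g(z)=\frac{z^3}{z^2+k}.$$
A typical error shrinks by a factor of order $k$. Selection, however, is decided among errors near $\sqrt{2\ln M}$, where $g$ has slope $\rho$. When $\rho>1$, the aggregate magnifies the differences in noise among the leading candidates.

*Proof* By rescaling, take $\lambda=1$. Put $R=\sqrt{2\ln M}$, $Z_x=y_x-\mu_x$ and $U_x=Z_x-(\mu^*-\mu_x)/\rho$.

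For $i\ge1$, let $\ell_i=1/n_{x,i}$. Write the kernel average of the observations other than $y_x$ as $\mu_x+\beta_i+\tau_iW_i$. Here $\beta_i$ is its bias, $\tau_i$ is its standard deviation, and $W_i=W_{x,i}$ is standard normal and independent of $Z_x$. Then
$$\xi_i:=y_x-\mu_x^i=(1-\ell_i)(Z_x-\tau_iW_i-\beta_i).$$
Since $K(1/2)>0$, we have $1-\ell_i\ge c$. By (1) and the geometric spacing,
$$\sum_{i\ge1}(\ell_i+\sigma_i+\tau_i+|\beta_i|)\le C.\tag{4}$$

The variance $\tau_i^2$ is at most the largest weight in the leave-one-out average, so $\tau_i^2\le CH^{-d}$. That weight is attained at every nearest neighbor of $x$. Hence also $\tau_i^2\le1/2$, except at the two end points when $d=1$. Now $1/\sqrt3<2/(2+1/\ln2)$. Under either hypothesis we can therefore choose a bound $\bar\tau\ge\tau_i$, valid away from those end points, and a number $z_0$ with
$$\frac{\bar\tau}{\sqrt{1+\bar\tau^2}}<z_0<\frac2{2+\kappa}.\tag{5}$$

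We work on the event where the following hold:

(i) $Z_x^2+W_{x,i}^2\le R^2+20\ln R$ for all $x$ and $i$;

(ii) $Z_x<z_0R$ at the two end points, if $d=1$;

(iii) $Z_x<R-\sqrt R$ at all points within $m^{-1/2}$ of the boundary of the cube;

(iv) $\max_xU_x\ge R-C(\ln R)/R$.

This event has probability $1-o(1/R)$. Indeed, (i) fails with probability at most $kR^{-10}$, (ii) with probability at most $2e^{-z_0^2R^2/2}$, and (iii) with probability at most $Cm^{-1/2}e^{R^{3/2}}$. For (iv), use Lemma 1.

*Points with $Z_x<z_0R$.* Let $s=z_0R+\mu^*$, so that $y_x\le s$. The total weight in (2) is at least $w_0=1$. Therefore
$$\hat\mu_x-s\le\sum_{i:\,\mu^i>s}\frac{|\xi_i|}{\sigma_i^2+\xi_i^2}\le\sum_{i:\,\mu^i>s}\frac1{2\sigma_i}.$$
If $\mu^i>s$, the noise in $\mu^i$ exceeds $z_0R$. By (i) and the Cauchy–Schwarz inequality this noise is at most $2R\sigma_i$, so $\sigma_i\ge z_0/2$. By (4) there are boundedly many such $i$. Hence
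$$\hat\mu_x\le z_0R+C.\tag{6}$$

*Points with $Z_x\ge z_0R$.* By (i), (ii) and the first inequality in (5), we have $\xi_i\ge cR$ for every $i\geq1$. Put $\bar W=1+\max_i|W_i|$ and $k_j=\sum_{i\ge1}(1-\ell_i)^{-j}=k+O(1)$ for $j=1,2$. Using (4),
$$S_1:=\sum_{i\ge1}\frac{\xi_i}{\sigma_i^2+\xi_i^2}=\frac{k_1}{Z_x}+O\Big(\frac{\bar W}{R^2}\Big),\qquad S_2:=\sum_{i\ge1}\frac1{\sigma_i^2+\xi_i^2}=\frac{k_2}{Z_x^2}+O\Big(\frac{\bar W}{R^3}\Big).$$
Since $\hat\mu_x=y_x-S_1/(1+S_2)$, we obtain
$$\hat\mu_x=\mu_x+g_x(Z_x)+O(\bar W/R^2),\qquad g_x(z)=z-\frac{k_1z}{z^2+k_2}.\tag{7}$$
In particular, $\hat\mu_x=g(Z_x)+O(1)$.

We have $g(R)=2R/(2+\kappa)+o(1)$ and $g'\ge c$ on $[z_0R,\infty)$. By (iv), some point has $Z_x\ge R-1$. Together with (5) and (6), this shows that the selected point $\hat x$ has $|Z_{\hat x}-R|\le C$.

*Points with $|Z_x-R|\le C$.* Here (i) gives $\bar W=O(\sqrt R)$, and (iii) places $x$ farther than $m^{-1/2}$ from the boundary. So $\ell_i$ does not depend on $x$ when $h_i\le m^{-1/2}$, and the remaining $\ell_i$ sum to $O(m^{-1/2})$. Thus $g_x(R)$ is the same at all these points, up to $O(m^{-1/2})$.

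Since $k_j=\kappa R^2/2+O(1)$, we have $g_x'(R)=\rho+O(R^{-2})$, and $g_x''=O(1/R)$ near $R$. Now (7) becomes
$$\hat\mu_x=B_M+\rho U_x+O\big(R^{-3/2}+(Z_x-R)^2/R\big),\tag{8}$$
where $B_M$ does not depend on $x$.

Apply (8) to $\hat x$ and to the maximizer of $U$. This gives $U_{\hat x}\ge\max U-C/R$. Because $Z_x\ge U_x$, (i) and (iv) then show that $|Z_x-R|\le C(\ln R)/R$ at both points. A second application of (8) gives
$$U_{\hat x}\ge\max U-CR^{-3/2}.$$
Lemma 1 now yields $\mathbb E(\mu^*-\mu_{\hat x})\sim\rho\gamma/R$. The same lemma with $\rho=1$ treats the largest raw observation. Finally, $\mu^*-\max_{\mathcal X}\mu=O(m^{-\alpha})=o(1/R)$. □

The knowledge gradient policy with independent non-informative beliefs [7] begins with a sweep, after which its estimates are the raw observations. This gives a comparison of two sequential policies.

**Corollary 1** *In Theorem 1, suppose also that $h_k\ge2\sqrt d$. Run both policies with budget $N=M$ on the objective $\mu+A_M$, where $A_M$ is a constant shift with $A_M/\ln M\to\infty$. Then the expected opportunity cost of KGNP is $\rho+o(1)$ times that of the knowledge gradient with independent beliefs.*

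*Proof* Opportunity costs are bounded, and after a sweep they are unchanged by the shift. Apply Proposition 2 and Theorem 1. □

### 5.2 The self-consistent estimate

Define $u_i$ by $(mh_i)^d=M^{u_i}$, so that kernel $i$ averages about $M^{u_i}$ observations.

**Assumption 2** We have $\ln k=o(\ln M)$, and $k^{-1}\#\{i\geq1:u_i>u\}\to F(u)$ for every $u$. The *profile* $F$ is continuous, equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$, and is strictly decreasing on $[0,1]$.

Continuity of $F$ forces $k\to\infty$ and makes the convergence uniform.

**Theorem 2** *Under Assumption 2, let $r^*$ be the unique solution in $(0,r_0)$ of*
$$F(2r)=2F(1-dr/\alpha).\tag{9}$$
*Then*
$$\sup_{\mu\in\mathcal H(\alpha,L)}\mathbb E\,OC(\tilde\mu)=M^{-r^*+o(1)}.$$

A fraction $F(2r)$ of the kernels is precise enough to vote on a peak of height $M^{-r}$. A fraction $F(1-dr/\alpha)$ is too wide to see the narrowest such peak. Equation (9) marks the height at which the wide kernels become a majority of the voters.

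*Proof* The function $F(2r)-2F(1-dr/\alpha)$ is continuous and strictly decreasing on $[0,r_0]$. It equals 1 at 0 and $-F(2r_0)$ at $r_0$. So $r^*$ is well defined.

Take $\epsilon=1/\ln M$ in Sect. 3.2. We first prove a deterministic statement.

*Claim.* Fix $0<r_1<r_2$ and $c>0$. For large $M$, if $|y_x-a|\le\ln M$ and
$$2G(s)-V(s)\ge ck\quad\text{for all }s\in[M^{-r_2},\ln M],\tag{10}$$
then $|\tilde\mu_x-a|\le M^{-r_1}$.

We have $P_s(s)\le V(s)-G(s)$ and $V(s)\le k+1$, while $\epsilon,\eta\to0$. So (10) implies the hypothesis of Lemma 2(b) on the whole range. By induction, $|\theta_t-a|\le\delta_t$ up to and including the first $t$ with $\delta_t<M^{-r_2}$.

Next apply Lemma 3 to all indices, with $Q=ck/4$. Its hypothesis holds on $(M^{-r_2},M^{-r_1})$ because $k\ln k=o(k\ln M)$. It gives an $s$ in that interval with $P_0(s)<ck/4\le(1-3\epsilon)G(s)$. By Lemma 2(a), all later iterates stay within $s$ of $a$. This proves the claim.

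With probability at least $1-M^{-3}$, the noise in every $\mu^i_x$ is at most $3\sigma_{x,i}\sqrt{\ln M}$ in absolute value. We work on this event. There, $|y_x-a|\le\ln M$ holds in each application below.

Write $s=M^{-z}$. By (1), for any fixed $\zeta>0$, a kernel with $u_i\le2z-\zeta$ contributes $o(1)$ to $V(s)$. A kernel with $u_i>2z+\zeta$ has noise and standard deviation $o(\epsilon s)$. In particular, uniformly in $z$,
$$V(s)/k\le F(2z)+o(1).\tag{11}$$

*Upper bound.* Take $a=\mu_x$ and $r_1<r_2<r^*$. The bias of kernel $i$ is at most $LM^{-\alpha(1-u_i)/d}$. So every $i$ with $2z+\zeta<u_i\le1-dz/\alpha-\zeta$ is counted in $G(s)$. Since $\zeta$ is arbitrary, (11) gives, uniformly for $z\le r_2$,
$$\frac{2G(s)-V(s)}k\ge F(2z)-2F(1-dz/\alpha)-o(1)\ge c.$$
The claim applies at every $x$, uniformly in $\mu$. Hence $\mathbb E\,OC(\tilde\mu)\le2M^{-r_1}+CM^{-3}$ for every $r_1<r^*$.

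*Lower bound.* Fix $r\in(r^*,r_0)$. Put $w=M^{-r/\alpha}$ and $v=1-dr/\alpha$, so that $(mw)^d=M^v$ and $v>2r$. Since $2F(v)>F(2r)$, we can fix $\zeta\in(0,v-2r)$ so small that $2r+4\zeta<1$ and
$$2\,[F(v+3\zeta)-F(1-\zeta)]>F(2r-2\zeta).\tag{12}$$
Let $x_0=(1/m,\dots,1/m)$. Let $\varphi(x)=\min\{1,(3x^{(1)}-1)_+\}$, where $x^{(1)}$ is the first coordinate, and set
$$\mu_x=\max\big\{L(w^\alpha-|x-x_0|^\alpha)_+,\ \tfrac12Lw^\alpha\varphi(x)\big\}.$$
This function lies in $\mathcal H(\alpha,L)$ for large $M$. It has a narrow peak of height $LM^{-r}$ and a broad plateau of half that height. We apply the claim with $r_1=r+\zeta$ and $r_2=r+2\zeta$.

First let $|x-x_0|<w$, and take $a=0$.

- For $z\le r-\zeta$, every kernel has expectation in $[0,LM^{-r}]$, which is $o(\epsilon s)$. Hence $G(s)/k\ge F(2z)-o(1)$.
- For $r-\zeta\le z\le r_2$, consider the kernels with $v+3\zeta<u_i\le1-\zeta$. They do not reach the plateau, so by (1) their expectations are at most $CM^{-r}M^{v-u_i}\le CM^{-r-3\zeta}$. Their noise and standard deviations are $o(\epsilon s)$ because $v+3\zeta>2r_2$. So they are all counted in $G(s)$.

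By (11) and (12), condition (10) holds. Thus $|\tilde\mu_x|\le M^{-r-\zeta}$ throughout the peak.

Next let $x=(1,\dots,1)$ and $a=LM^{-r}/2$. All but $o(k)$ of the kernels have expectation exactly $a$. So $G(s)/k\ge F(2z)-o(1)$ for $z\le r_2$, and (10) holds again. Thus $\tilde\mu_x\ge LM^{-r}/2-M^{-r-\zeta}$.

For large $M$, the selected point therefore lies outside the peak, and $OC(\tilde\mu)\ge LM^{-r}/2$. Letting $r\downarrow r^*$ completes the proof. □

**Corollary 2** *(a) For every geometric dictionary,*
$$r^*=\frac{\alpha}{2\alpha+2d}.$$
*(b) For every $B>1$ there is a dictionary of $\lceil\ln M\rceil$ bandwidths with $r^*\ge(1-1/B)r_0$, simultaneously for all $\alpha\in(0,1]$.*

*Proof* A geometric dictionary has $F(u)=1-u$ on $[0,1]$, so (9) reads $1-2r=2dr/\alpha$.

For (b), take $F(u)=(2^{-Bu}-2^{-B})/(1-2^{-B})$ on $[0,1]$. This profile is realized by $h_i=\max\{2,m^{F^{-1}(1-i/k)}\}/m$. For $u\le v<1$ it satisfies $F(v)/F(u)\le2^{-B(v-u)}$. So (9) gives
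$$1-\frac{r^*}{r_0}=\Big(1-\frac{dr^*}\alpha\Big)-2r^*\le\frac1B.\qquad\square$$

## 6 Extension to arbitrary measurement policies

Theorem 2 shows that no fixed profile attains $r_0$, and that narrow kernels need more votes. We now let the votes decrease geometrically with precision, and we inflate the variances to cover the noise. Indexing the dictionary by precision makes the construction valid under any policy.

Take any dictionary with $k<M$, and fix $x$ with $n_{x,k}\ge1$. For each integer $l\ge-5$ with $16^l\le n_{x,k}$, let $i(l)$ be the least $i$ with $n_{x,i}\ge\max\{1,16^l\}$. In (2), use one entry for each such $l$. Entry $l$ has value $\mu_x^{i(l)}$, and its multiplicity and nominal standard deviation are
$$\pi_l=2^{-l},\qquad\sigma_l=2^{11}e_l,\qquad\text{where }e_l=4^{1-l}\sqrt{\lambda\ln(MN)}.$$
Run (3) with $\theta_0=\mu_x^{i(0)}$, $\delta_0=\sigma_{-5}$ and $\eta=1/50$, and call the limit $\bar\mu_x$. Put $\omega_x(h)=\max\{|\mu_{x'}-\mu_x|:x'\in\mathcal X,\ |x'-x|\le h\}$.

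**Theorem 3** *There is an absolute constant $C$ with the following property. For every $\mu$ and every measurement policy, with probability at least $1-2(MN)^{-2}$, all $x$ with $n_{x,k}\ge1$ satisfy*
$$|\bar\mu_x-\mu_x|\le C\min_{i:\,n_{x,i}\ge1}\Big\{\omega_x(h_i)+\sqrt{\lambda\ln(MN)/n_{x,i}}\Big\}.$$

*Proof* Put $\Lambda=\ln(MN)$ and $Y=\sum_{n<N}K_i(x,x^n)\varepsilon^{n+1}$. Since $K_i^2\le K_i$, successive conditioning gives $\mathbb E\exp(tY-t^2\lambda n_{x,i}/2)\le1$ for all real $t$. Hence, for each integer $j\ge0$,
$$\mathbb P\big(|Y|>4\sqrt{\lambda\Lambda2^j},\ n_{x,i}<2^{j+1}\big)\le2e^{-4\Lambda}.$$
Take a union bound over $x$, $i$ and $0\le j\le\log_2N$. With the stated probability, the noise in $\mu_x^i$ is at most $4\sqrt{\lambda\Lambda/n_{x,i}}$ whenever $n_{x,i}\ge1$. The noise in entry $l$ is then at most $e_l$.

Fix $x$ and $i$ with $n_{x,i}\ge1$. Put $\omega=\omega_x(h_i)$ and $l^*=\lfloor\log_{16}n_{x,i}\rfloor$. For $l\le l^*$ we have $i(l)\le i$, so entry $l$ is within $\omega+e_l$ of $\mu_x$.

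If $\omega\le e_0$, take $a=\mu_x$ and let $j$ be the largest $l\le l^*$ with $e_l\ge\omega$. Otherwise take $a=\theta_0$ and $j=0$; all entries with $l\le0$ then equal $a$. In both cases $j\ge0$ and
$$D_l\le2e_l=4^{-5}\sigma_l\ \ (l\le j),\qquad|a-\mu_x|\le2\omega,\qquad e_j\le4\omega+16\sqrt{\lambda\Lambda/n_{x,i}}.\tag{13}$$

Take $\epsilon=1/12$. Let $-5\le p\le j-5$ and $s\in[\sigma_p,4\sigma_p)$. Then:

- Entries $p+2$ and $p+3$ are counted in $G(s)$, so $(1-3\epsilon)G(s)\ge\frac9{32}\pi_p$.
- An entry $l\le j$ with $D_l>s$ has $l\le p-6$. For any $\delta$, these entries contribute at most $\sum_{n\ge6}2^n4^{1-n}\pi_p=\pi_p/8$ to $P_\delta(s)$.
- The entries $l>j$ contribute at most $\pi_j\le\pi_p/32$ to $P_s(s)$.
- The total vote satisfies $V(s)\le2\pi_p+\sum_{n\ge1}2^n4^{1-n}\pi_p=6\pi_p$.

Since $\frac18+\frac1{32}+\frac6{50}<\frac9{32}$, Lemma 2(b) applies for all $s\in[\sigma_{j-5},\delta_0]$. Also $|\theta_0-a|=D_0\le\delta_0$. So $|\theta_t-a|\le\delta_t$ up to and including the first $t$ with $\delta_t<\sigma_{j-5}$.

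Now take $p=j-5$ and $Q=\pi_p/8$. Then
$$\sum_{l>j}\pi_l\big(1+\ln(1+Q/\pi_l)\big)\le\pi_p\sum_{n\ge6}(n-2)2^{-n}=\tfrac5{32}\pi_p<Q\ln4.$$
Lemma 3, applied to the entries $l>j$, gives $s\in(\sigma_p,4\sigma_p)$ with $P_0(s)\le\pi_p/8+Q<\frac9{32}\pi_p$. By Lemma 2(a), $|\bar\mu_x-a|\le4\sigma_{j-5}=2^{23}e_j$. Combining this with (13) proves the theorem. □

**Corollary 3** *After a sweep with a geometric dictionary, for every $\alpha\in(0,1]$ and $L>0$,*
$$\sup_{\mu\in\mathcal H(\alpha,L)}\mathbb E\,OC(\bar\mu)\le C(\ln M/M)^{r_0}.$$
*No selection rule based on a sweep improves this by more than a constant factor.*

*Proof* For the upper bound, use Theorem 3 with $h_i\asymp(\ln M/M)^{1/(2\alpha+d)}$.

The lower bound is the standard argument. Take $w=c_1(\ln M/M)^{1/(2\alpha+d)}$ and $J\ge cw^{-d}$ functions $L(w^\alpha-|x-x_j|^\alpha)_+$ with centers in $\mathcal X$ and disjoint supports. The pairwise Kullback–Leibler divergences of the data are at most $CMw^{2\alpha+d}\le\frac14\ln J$ when $c_1$ is small. By Fano's inequality [16], any rule misses the correct support with average probability at least $3/4-\ln2/\ln J$. A miss costs $Lw^\alpha$. □

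## 7 Conclusion

Inverse mean square error weights can do the work of a well-chosen bandwidth, but two natural choices prevent it. Measuring bias from the sample mean leaves the opportunity cost at order $(\ln M)^{-1/2}$, and with doubling bandwidths the constant is worse than without smoothing. Once the weights are made self-consistent, geometric spacing gives the wide kernels too many votes, which doubles the effective dimension.

These results concern large grids, so they do not conflict with consistency for fixed $M$. Theorem 1 is asymptotic in $\ln M$ and does not predict the outcome of small experiments. Corollary 1 describes KGNP only in the stated regime. Theorem 2 concerns the solution selected by (3), and other solutions may behave differently. The constants in Theorem 3 are large and were chosen for ease of proof. That theorem allows $\bar\mu$ to be used for the final selection after KGNP has collected the data. We have not analyzed a policy that also uses $\bar\mu$ to choose measurements.

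## 8 Proofs

### 8.1 Proof of Proposition 1

Constants in this proof may depend on the data. Let $\Psi(\theta)=\sum_i\pi_i\ln(\sigma_i^2+(\mu^i-\theta)^2)$, and let $w_i$ be the weights at $\theta$ with $\delta=0$. Concavity of the logarithm gives
$$\Psi(T_0(\theta))-\Psi(\theta)\le\sum_i\pi_iw_i\big[(\mu^i-T_0(\theta))^2-(\mu^i-\theta)^2\big]=-(T_0(\theta)-\theta)^2\sum_i\pi_iw_i.$$
After one step the iterates lie in the convex hull of the $\mu^i$. On this interval $\Psi$ is bounded and Lipschitz, $\sum_i\pi_iw_i\ge c$, and $|T_\delta-T_0|\le C\delta^2$. Since $\sum_t\delta_t^2<\infty$, summing the inequality shows that $\sum_t(T_0(\theta_t)-\theta_t)^2<\infty$.

So $\theta_{t+1}-\theta_t\to0$, and the limit points form a connected set of fixed points of $T_0$. These are zeros of the nonzero rational function $\Psi'$. Hence there is only one limit point. □

### 8.2 Proof of Proposition 2

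Generate in advance the outcome $y_x$ of the first measurement at each $x$, and put $A=\min\mu$. With probability at least $1-M^{-3}$, all $|y_x-\mu_x|$ are at most $3\sqrt{\lambda\ln M}$. For large $C_0$, all $y_x$ then lie in an interval $I\subset[A/2,\infty)$ of length $|I|\le C\sqrt{\ln M}$, where $C$ does not depend on $C_0$.

Suppose that the first $n$ measurements are distinct, where $1\le n<M$, and consider the score of $x$. The widest kernel is positive everywhere, so every $\hat\mu_{x'}$ and every $a_{x'}$ is a convex combination of observations. They all lie in $I$. For either form of the score,
$$\Big|v_x-\frac{\max b-\min b}{\sqrt{2\pi}}\Big|\le|I|.\tag{14}$$
Moreover, $b_{x'}/(\hat\sigma_x^2+\lambda)^{1/2}$ is a convex combination of the leverages $K_i(x',x)/(n_{x',i}+K_i(x',x))\in[0,1]$.

If $x$ has been measured, then $\hat\sigma_x^2\le\lambda$, so $v_x\le\sqrt\lambda+|I|$.

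Now suppose that $x$ is unmeasured. Every estimator with $n_{x,i}>0$ has $\nu_{x,i}\ge A^2/4$, so $\hat\sigma_x\ge A/(2\sqrt k)$. After the fictitious observation, these estimators have total weight at most $4k/A^2\le1/(4\lambda)$. All the others have leverage 1 at $x$, and among them the sample mean has weight $1/\lambda$. Hence $b_x\ge\frac34(\hat\sigma_x^2+\lambda)^{1/2}$.

At a measured point $x'$ every $n_{x',i}$ is at least 1, so $b_{x'}\le\frac12(\hat\sigma_x^2+\lambda)^{1/2}$. By (14),
$$v_x\ge\frac A{8\sqrt{2\pi k}}-|I|.$$
Since $k\le C\ln M$, this exceeds $\sqrt\lambda+|I|$ for large $C_0$. The next measurement is therefore at a new point, and the result follows by induction. □

### 8.3 Proofs of Lemmas

**Lemma 1** *Let Assumption 1 hold and fix $\rho>0$. Put $R=\sqrt{2\ln M}$, $\Delta_x=(\mu^*-\mu_x)/\rho$ and $U_x=Z_x-\Delta_x$, with independent standard normal $Z_x$. For some $C$, we have $\max U\ge R-C(\ln R)/R$ with probability $1-o(1/R)$. If a random point $\hat x$ satisfies $U_{\hat x}\ge\max U-C'R^{-3/2}$ with probability $1-o(1/R)$, for a constant $C'$, then $R\,\mathbb E\Delta_{\hat x}\to\gamma$.*

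*Proof* This is a Poisson approximation of a familiar kind. Let $\bar\Phi$ be the normal tail function. For $z,z'$ within a bounded distance of $R$, the normal hazard rate gives
$$\ln\bar\Phi(z)-\ln\bar\Phi(z')=(R+O(1))(z'-z).\tag{15}$$

For fixed $t>0$, consider the measure that puts mass $R^\gamma M^{-1}e^{-tR\Delta_x}$ at $R\Delta_x$ for each $x\in\mathcal X$. By Assumption 1 it converges weakly, and in total mass, to $c\,u^{\gamma-1}e^{-tu}du$, where $c$ does not depend on $t$. Sums may be replaced by integrals here because $R\Delta$ varies by $O(Rm^{-\alpha})=o(1)$ on a grid cell.

Define $b$ by $\sum_x\bar\Phi(b+\Delta_x)=1$. Since $\Delta$ is bounded, $b=R+O(1)$. The preceding facts then give $M\bar\Phi(b)\asymp R^\gamma$. As $M\bar\Phi(R)\asymp1/R$, we get $b=R-O((\ln R)/R)$.

Let $\Gamma$ be the gamma law with shape $\gamma$ and scale 1. For an interval $I$ and a real number $v$, the same facts give
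$$\sum_x\mathbb P\big(R\Delta_x\in I,\ R(U_x-b)>v\big)\longrightarrow e^{-v}\Gamma(I).$$
The points $(R\Delta_x,R(U_x-b))$ are independent, and the individual probabilities tend to zero uniformly. So, above every fixed height, they converge to a Poisson process with intensity $\Gamma(du)\,e^{-v}dv$. The highest point of that process has first coordinate distributed as $\Gamma$, and lies strictly above the second highest. Hence $R\Delta_{\hat x}$ converges in law to $\Gamma$.

It remains to pass to expectations. For $1\le u\le CR$ and large $M$, (15) gives
$$\mathbb P\big(\max U<b-u/(4R)\big)\le\exp(-e^{u/5}).$$
Taking $u=5\ln R$ proves the first assertion. Similarly,
$$\mathbb P\big(\exists x:\ R\Delta_x>u,\ U_x\ge b-(u/4+1)/R\big)\le Ce^{u/3}e^{-u/2}\,\bar\Phi(b)\sum_xe^{-R\Delta_x/4}\le Ce^{-u/6}.$$
These two bounds make $R\Delta_{\hat x}$ uniformly integrable on the event $U_{\hat x}\ge\max U-1/R$. The complement contributes $o(1)$ to the expectation, because $R\Delta_{\hat x}\le CR$. □

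**Lemma 2** *Let $|\theta-a|\le s$.*

*(a) If $P_0(s)\le(1-3\epsilon)G(s)$, then $|T_\delta(\theta)-a|\le s$ for all $\delta\in[0,s]$.*

*(b) If $P_s(s)+\eta V(s)\le(1-3\epsilon)G(s)$, then $|T_s(\theta)-a|\le(1-\eta)s$.*

*Proof* Take $a=0$. By symmetry it suffices to bound $T_\delta(\theta)$ from above. Let $\delta\le s$ and put $\chi_i=\max\{|\mu^i-\theta|,\delta\}$.

The term $w_i(\mu^i-s)$ is positive only if $\mu^i>s$. In that case $\chi_i\ge\mu^i-s=D_i-s$, and
$$w_i(\mu^i-s)\le\frac{\chi_i}{\sigma_i^2+\chi_i^2}\le\frac1{\max\{\sigma_i,\delta,D_i-s\}}.$$
If $i$ is counted in $G(s)$, then $\sigma_i+\chi_i\le(1+\epsilon)s$, and
$$w_i(\mu^i-s)\le-\frac{1-\epsilon}{(1+\epsilon)^2s}\le-\frac{1-3\epsilon}s.$$
Summing,
$$(T_\delta(\theta)-s)\sum_i\pi_iw_i\le\frac{P_\delta(s)-(1-3\epsilon)G(s)}s.$$
Since $P_\delta\le P_0$, this proves (a). For (b), take $\delta=s$. The right side is then at most $-\eta V(s)/s$, while $\sum_i\pi_iw_i\le\sum_i\pi_i/(\sigma_i^2+s^2)\le V(s)/s^2$. □

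**Lemma 3** *Let $\mathcal J$ be a set of indices, let $0<s_1<s_2$ and let $Q>0$. If*
$$\sum_{i\in\mathcal J}\pi_i\big(1+\ln(1+Q/\pi_i)\big)<Q\ln(s_2/s_1),$$
*then for some $s\in(s_1,s_2)$ the indices in $\mathcal J$ contribute less than $Q$ to $P_0(s)$.*

*Proof* Put $f_i(s)=\min\{Q,\pi_is/(D_i-s)\}$ for $s<D_i$, and $f_i(s)=0$ otherwise. Splitting the integral at $s=QD_i/(Q+\pi_i)$ gives
$$\int_0^\infty f_i(s)\frac{ds}s\le\pi_i\ln(1+Q/\pi_i)+Q\ln(1+\pi_i/Q)\le\pi_i\big(1+\ln(1+Q/\pi_i)\big).$$
By the hypothesis, $\sum_{i\in\mathcal J}f_i(s)<Q$ for some $s\in(s_1,s_2)$. At this $s$ no term is truncated at $Q$. So the sum bounds the contribution of $\mathcal J$ to $P_0(s)$. □
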